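# Optimal Discretization in Positron Emission Tomography

Claude

*Autonomous unpublished manuscript*

An emission intensity of Sobolev smoothness $s$ is to be estimated from the coincidences that about $n$ emissions produce among $N$ detectors. The detectors may be arbitrary disjoint Borel subsets of a convex surface around the object. We find the exact order of the minimax risk, optimized over all such designs and all estimators, for every $n$ and $N$ and in every dimension. In three dimensions it is
$$n^{-s/(s+2)}+(nN^2)^{-s/(s+4)}+N^{-4s/3}.$$
No choice of detector shapes lowers the critical number of detectors needed to match undiscretized data. Beyond the critical sample size, however, the risk keeps falling, until $N$ detectors do as well as $N^2$ unrestricted noiseless linear measurements. Scanners made of rings of crystals miss this gain by a power of $N$, while sparse irregular arrays attain it. The results concern the exact Poisson model and make no assumption about singular value decompositions.

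## 1. INTRODUCTION

In a statistical inverse problem the function of interest lives on one space and the observations fall in another. Usually the observations are also binned, and the bins are chosen by whoever builds the apparatus. This paper is about the best choice of bins in positron emission tomography (PET).

Let $\mathcal B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$. Emissions form a Poisson process on $\mathcal B$ with intensity $nf$, where $f$ is unknown. The ball lies in the interior of a compact convex set $\Omega$. Each emission sends two photons in opposite directions along a uniformly oriented line, and they cross $\partial\Omega$ at points $x$ and $y$. The observation space is thus $\mathcal D=\partial\Omega\times\partial\Omega$. Detectors may be placed on a given relatively open set $\Gamma\subset\partial\Omega$.

**Example 1. A single ring.** Here $d=2$ and $\Gamma$ is a circle around the object.

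**Example 2. A cylindrical scanner.** Here $d=3$, and $\Gamma$ is the curved surface of a cylinder centered at the origin, with radius and half-length greater than 1. Coincidences are recorded between all parts of $\Gamma$. This is the usual geometry of fully three-dimensional PET.

**Example 3. A closed scanner.** Here $\Gamma=\partial\Omega$, for instance a sphere or a box of flat panels.

### 1.1 Discretization

A *design* with $N$ detectors is a family $\mathcal A$ of disjoint Borel sets $A_1,\dots,A_N\subset\Gamma$. They need not be connected, of equal size, or cover $\Gamma$. The data are the numbers of pairs $(x,y)$ in the $N^2$ *tubes* $A_k\times A_l$. Unordered pairs carry the same information, since they can be ordered at random.

### 1.2 Key Issues

Johnstone and Silverman (1991) asked how accuracy depends jointly on $n$ and $N$, with the number of detectors in PET as their motivating design question. They treated equal detectors on a circle, using linear estimators, a surrogate risk, and an approximate match between the bins and the singular functions. They found a critical rate beyond which more detectors bring essentially nothing. They closed with a puzzle: however large the sample, their estimator uses only about $N\log N$ of the roughly $N^2/2$ available coefficients.

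In three dimensions such a surplus arises for ordinary smoothness classes, because lines form a four-dimensional family. A tiling by $N$ detectors has mesh $N^{-1/2}$. An image at that resolution has $N^{3/2}$ coefficients, yet there are $N^2$ tubes. We ask whether the surplus is necessary, and whether a better design can put it to use.

Both answers are yes. To match the undiscretized rate one needs $N\gtrsim n^{1/(s+2)}$, whatever the shapes of the detectors (Theorem 1). Even arbitrary binning of $\mathcal D$ cannot reduce the corresponding number of bins (Theorem 3). With more emissions, a suitable design resolves detail of size $N^{-2/3}$, and so recovers a number of coefficients proportional to the number of tubes (Theorem 1). Scanners made of rings stop near $N^{-1/2}$ (Theorem 2).

Rates for undiscretized tomography go back to Johnstone and Silverman (1990) and Korostelev and Tsybakov (1993). Bickel and Ritov (1995) study linear functionals of a PET image. Sampling on lattices is treated by Natterer (1986) and Stefanov (2020), and random choice of whole planar projections by Alberti et al. (2023). Mathé and Pereverzev (2001) optimize the number of freely chosen linear measurements in an inverse problem, and Dolbeault et al. (2023) the number of freely chosen point values in approximation. Our $N^2$ measurements cannot be chosen freely, since all are generated by the same $N$ sets.

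Sparse and multiplexed PET systems have been studied empirically (Chinn et al., 2013; Valiollahzadeh et al., 2015). The idea that an irregular array makes better use of its pairs is familiar in radio astronomy (Moffet, 1968). We know of no earlier determination of the minimax risk over detector designs.

### 1.3 The Operator and a Visibility Assumption

Let $\sigma$ be surface measure on $\partial\Omega$, let $\nu$ be the outer unit normal, and put $\lambda=\sigma\otimes\sigma$. The invariant measure on oriented lines is
$$|x-y|^{-d-1}\langle\nu(x),x-y\rangle\langle\nu(y),y-x\rangle\,d\lambda .$$
The pairs therefore form a Poisson process with $\lambda$-intensity $n\mathcal Pf$, where $\mathcal Pf=w\,\mathcal Xf$ and
$$\mathcal Xf(x,y)=\int_0^1f(tx+(1-t)y)\,dt,\qquad w=\frac{\langle\nu(x),x-y\rangle\langle\nu(y),y-x\rangle}{|S^{d-1}|\,|x-y|^d}. \tag{1}$$

Fix $\rho>1$ with $\rho\mathcal B$ in the interior of $\Omega$. If the segment from $x$ to $y$ contains a point $z\in\rho\mathcal B$, then
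$$\langle\nu(x),x-y\rangle\ge\langle\nu(x),x-z\rangle\ge\operatorname{dist}(z,\partial\Omega).$$
On such pairs $w\asymp1$, and $\lambda$ is comparable to the invariant measure.

We assume throughout the completeness condition of Orlov (1975).

**Visibility assumption.** There is a closed set of directions, meeting every hyperplane through the origin, such that each line through $\mathcal B$ in one of these directions has both ends in $\Gamma$.

This holds in all three examples; in Example 2, take the directions perpendicular to the axis. By compactness it remains true for a small closed neighborhood $\Theta$ of the given set. Let $\mathcal D_0$ be the set of pairs whose segment meets $\mathcal B$ and has direction in $\Theta$. Their ends lie in a compact set $\Gamma_0\subset\Gamma$.

Write $\|\cdot\|$ for $L^2$ and Euclidean norms and the associated operator norms, use the unitary Fourier transform, and put $\|v\|_-^2=\int|\hat v(\xi)|^2|\xi|^{-1}d\xi$. By the Fourier slice theorem, the integral of the squared line integrals of $v$, over lines with direction in $\Theta$, is a constant multiple of
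$$\int|\hat v(\xi)|^2|\xi|^{-1}\,|\Theta\cap\xi^\perp|\,d\xi .$$
The $(d-2)$-dimensional measure $|\Theta\cap\xi^\perp|$ is bounded below. The same formula holds with the whole sphere in place of $\Theta$. Hence
$$\int_{\mathcal D}(\mathcal Xv)^2d\lambda\lesssim\|v\|_-^2\quad(\operatorname{supp}v\subset\rho\mathcal B),\qquad
\int_{\mathcal D_0}(\mathcal Xv)^2d\lambda\gtrsim\|v\|_-^2\quad(\operatorname{supp}v\subset\mathcal B). \tag{2}$$

## 2. RISK FUNCTIONS AND THE MAIN RESULT

Fix $s>0$ and $C_0>0$. Let $\mathcal H$ consist of the functions in $H^s(\mathbb R^d)$ supported in $\mathcal B$, and let
$$\mathcal F_0=\{f\in\mathcal H:\ 0\le f\le C_0,\ \|f\|_{H^s}\le C_0\}.$$
Define
$$M(n,\mathcal A)=\inf_{\hat f}\sup_{f\in\mathcal F_0}E_f\|\hat f-f\|^2,\qquad M(n,N)=\inf_{\mathcal A}M(n,\mathcal A).$$
The first infimum is over all estimators based on the tube counts, and the second is over all designs with $N$ detectors. Unless otherwise indicated, implied constants depend only on $d,s,C_0,\Omega$ and $\Gamma$.

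**Theorem 1.** *For all $n\ge1$ and $N\ge1$,*
$$M(n,N)\asymp n^{-\frac{2s}{2s+d+1}}+(nN^2)^{-\frac{2s}{2s+3d-1}}+N^{-\frac{4s}{d}} . \tag{3}$$
*The upper bound is attained by a linear estimator. If the last term is replaced by $(N^{-2}\log 2N)^{2s/d}$, the upper bound is attained with each detector a single cell of a grid on $\Gamma$.*

We prove the lower bound in Section 3 and the upper bound in Section 4.

## 3. LOWER BOUNDS FOR EVERY DESIGN

Fix a smooth $f_0\in\mathcal H$ with $0\le f_0\le C_0/2$ and $\|f_0\|_{H^s}\le C_0/2$, equal to a constant $c_0>0$ on $\frac34\mathcal B$. Call $h$ *admissible* if it is supported in $\frac12\mathcal B$, $\|h\|_\infty\le c_0$ and $\|h\|_{H^s}\le C_0/2$. Then $f_0\pm h\in\mathcal F_0$.

### 3.1 Thin Plates

We perturb $f_0$ by oscillating plates, which are localized ridgelets (Candès, 1999). A plate is seen essentially only by lines lying in it, and both ends of such a line must be located accurately. The cost of discretization is therefore paid twice.

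Let $\chi$ be smooth, supported in $\frac12\mathcal B$, and equal to 1 on $\frac14\mathcal B$. Let $\psi$ be a real Schwartz function with $\psi(0)\ne0$ and $\hat\psi$ supported in $1\le|\alpha|\le2$. For $0<\delta\le1$, put
$$\phi_{\omega,b}(z)=\chi(z)\,\psi\big((\omega\cdot z-b)/\delta\big),\qquad \omega\in S^{d-1},\ |b|\le\tfrac18 .$$
Let $\mu$ be the uniform probability on the pairs $(\omega,b)$. Direct integration, with interpolation for noninteger $s$, gives
$$\|\phi_{\omega,b}\|^2\asymp\delta,\qquad\|\phi_{\omega,b}\|_{H^s}^2\lesssim\delta^{1-2s},\qquad\int\big(\phi_{\omega,b}(z)^2+\delta^2|\nabla\phi_{\omega,b}(z)|^2\big)d\mu\lesssim\delta. \tag{4}$$

Suppose that $\hat\kappa$ is bounded and supported in $\Lambda=\{c\le|\alpha|\le2\}$, for a fixed $c>0$. For any finite complex measure $\tau$, Plancherel's theorem in $b$ and polar coordinates give
$$\int_{S^{d-1}}\int_{\mathbb R}\Big|\int\kappa\Big(\frac{\omega\cdot z-b}{\delta}\Big)d\tau(z)\Big|^2db\,d\omega\lesssim\delta^{d+1}\int_{|\xi|\le2/\delta}|\hat\tau(\xi)|^2d\xi. \tag{5}$$

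**Lemma 1.** *If $Q$ is an orthogonal projection on $L^2(\sigma)$ of rank at most $N$, then*
$$\int\|(Q\otimes Q)\mathcal P\phi_{\omega,b}\|\,d\mu\lesssim\min(\delta,N\delta^d).$$

*Proof.* Put $u_1=(\omega\cdot x-b)/\delta$ and $u_2=(\omega\cdot y-b)/\delta$. Along the segment the plate equals $\chi(tx+(1-t)y)\,\psi(tu_1+(1-t)u_2)$. Where the first factor is nonzero, $|x-y|\ge1$ and $t$ lies in a fixed compact subset of $(0,1)$. Choose $\zeta\in C_c^\infty(0,1)$ equal to 1 on that subset.

Write $\psi$ as a Fourier integral in $\alpha$, and substitute $\alpha_1=t\alpha$, $\alpha_2=(1-t)\alpha$. This gives
$$\mathcal P\phi_{\omega,b}(x,y)=\iint F(x,y,\alpha_1,\alpha_2)\,e^{i(\alpha_1u_1+\alpha_2u_2)}\,d\alpha_1d\alpha_2, \tag{6}$$
where
$$F=(2\pi)^{-1/2}\,w(x,y)\,\chi(tx+(1-t)y)\,\zeta(t)\,\hat\psi(\alpha)/|\alpha| .$$
The amplitude $F$ does not depend on $\omega$, $b$ or $\delta$. For a suitable $c$ it vanishes unless $\alpha_1,\alpha_2\in\Lambda$.

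By (1), $F=\sum_{k,l}\nu_k(x)\nu_l(y)F_{kl}$, where each $F_{kl}$ is the restriction of a function in $C_c^\infty(\mathbb R^{2d+2})$. Apply Fourier inversion to $F_{kl}$ in all its variables, and then carry out the integral (6) over $\Lambda\times\Lambda$. This expresses $\mathcal P\phi_{\omega,b}$ as an integral, against a fixed finite complex measure, of products $U_1(x)U_2(y)$. Each factor has the form
$$U(x)=a(x)\,\kappa\Big(\frac{\omega\cdot x-b}{\delta}+t_0\Big),\qquad\kappa(u)=\int_\Lambda e^{i\alpha u}d\alpha,$$
where $|a|\le1$, and $a$ and $t_0$ do not depend on $(\omega,b)$. By the Minkowski and Cauchy–Schwarz inequalities, it suffices to prove
$$\int\|QU\|^2d\mu\lesssim\min(\delta,N\delta^d). \tag{7}$$

The bound $\delta$ follows by integrating $|U(x)|^2$ over $b\in\mathbb R$. For the other bound we use the trace estimate of Agmon and Hörmander (1976), in the form
$$\int_{|\xi|\le2/\delta}|\widehat{v\sigma}|^2d\xi\lesssim\int|\widehat{v\sigma}|^2e^{-\delta^2|\xi|^2}d\xi\lesssim\delta^{-d}\iint e^{-|x-y|^2/4\delta^2}|v(x)v(y)|\,d\lambda\lesssim\delta^{-1}\|v\|^2 .$$
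The last step is Schur's test, since a ball of radius $t$ has $\sigma$-measure $O(t^{d-1})$. The shift $t_0$ does not affect the left side of (5). Hence $\int|\langle U,v\rangle|^2d\mu\lesssim\delta^d$ for each unit vector $v\in L^2(\sigma)$. Summing over an orthonormal basis of the range of $Q$ proves (7). ∎

### 3.2 A Random Superposition of Plates

Let $G$ be a set of pairs $(\omega,b)$ with $\mu(G)\ge\frac12$, and let $W$ be Gaussian white noise with control measure $\mu$. Define the smooth random function
$$h=\eta\,\delta^{s-1/2}\int_G\phi_{\omega,b}\,dW(\omega,b).$$
Let $\Sigma$ be its covariance operator on $L^2$. From (4), and from (5) with $\kappa=\psi$ and $d\tau=\chi v\,dz$, we obtain
$$\operatorname{tr}\Sigma\asymp\eta^2\delta^{2s},\qquad\|\Sigma\|\lesssim\eta^2\delta^{2s+d},\qquad E\|h\|_{H^s}^2\lesssim\eta^2 . \tag{8}$$
Fix $q>\max(d,d/s)$. Sobolev's inequality at scale $\delta$, the last part of (4), and Gaussian moment bounds give
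$$E\|h\|_\infty\lesssim\delta^{-d/q}E\big(\|h\|_{L^q}+\delta\|\nabla h\|_{L^q}\big)\lesssim\eta\,\delta^{s-d/q}\le\eta .$$
We can thus fix $\eta>0$, independent of $\delta$ and $G$, so that $h$ is admissible with probability at least $\frac12$.

Call a bin $D\subset\mathcal D$ *tame* if either all its segments meet $\frac58\mathcal B$ or none meets $\frac12\mathcal B$. In the first case $\mathcal Pf_0\gtrsim1$ on $D$, and in the second $\mathcal Ph=0$ on $D$. Bins of measure zero are ignored.

**Lemma 2.** *There is $c_1>0$ with the following property. Suppose the data are the counts in disjoint tame bins $D_j$, that $\delta\le c_1$, and that*
$$n\,E\sum_j\frac1{\lambda(D_j)}\Big(\int_{D_j}\mathcal Ph\,d\lambda\Big)^2\le c_1\delta^{-d}. \tag{9}$$
*Then the minimax risk over $\mathcal F_0$ is $\gtrsim\delta^{2s}$.*

*Proof.* Let $\pi$ be the law of $h$ conditioned to be admissible. The Kullback–Leibler divergence of a Poisson law with mean $a$ from one with mean $b$ is at most $(a-b)^2/b$. By (9), the divergence of the data law at $f_0+h$ from that at $f_0$ has $\pi$-average at most $Cc_1\delta^{-d}$.

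For any fixed $v\in L^2$ and $t>0$, diagonalizing $\Sigma$ gives
$$Ee^{-t\|h-v\|^2}\le\det(I+2t\Sigma)^{-1/2}\le\exp\{-t\operatorname{tr}\Sigma+t^2\|\Sigma\|\operatorname{tr}\Sigma\}.$$
Take $t=1/(4\|\Sigma\|)$. By Markov's inequality and (8),
$$\pi\{\|h-v\|^2\le\tfrac12\operatorname{tr}\Sigma\}\le2\exp\{-\operatorname{tr}\Sigma/(16\|\Sigma\|)\}\le2e^{-c\delta^{-d}}.$$

Now compare the joint law of $h$ and the data with the product of $\pi$ and the data law at $f_0$. Fano's inequality shows that, for any estimator,
$$P\{\|\hat f-f_0-h\|^2\le\tfrac12\operatorname{tr}\Sigma\}\le\frac{Cc_1\delta^{-d}+\log2}{c\delta^{-d}-\log2}.$$
For small $c_1$ this is at most $\frac12$, so the Bayes risk is at least $\frac14\operatorname{tr}\Sigma$. ∎

### 3.3 Proof of the Lower Bound in Theorem 1

Given a design, add the uncovered part of $\partial\Omega$ as a further detector. Then intersect all the detectors with a fixed finite partition of $\partial\Omega$ into sets of diameter at most $\frac18$. This only adds information, leaves $O(N)$ detectors, and makes every tube tame.

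Let $Q$ be the operator that averages over these detectors. By Lemma 1 and Markov's inequality, there is a set $G$ with $\mu(G)\ge\frac12$ on which
$$\|(Q\otimes Q)\mathcal P\phi_{\omega,b}\|^2\lesssim\min(\delta^2,N^2\delta^{2d}).$$
For this $G$ the left side of (9) is
$$nE\|(Q\otimes Q)\mathcal Ph\|^2\lesssim\delta^{-d}\min\big(n\delta^{2s+d+1},\,nN^2\delta^{2s+3d-1}\big).$$
So Lemma 2 applies when $\delta$ is a small constant times the larger of $n^{-1/(2s+d+1)}$ and $(nN^2)^{-1/(2s+3d-1)}$. This gives the first two terms of (3). With $Q$ the identity, the same argument gives the first term for undiscretized data.

For the third term, place in $\frac12\mathcal B$ a family of $2N^2$ disjointly supported translates $\varphi_k$ of $\varphi(z/\delta)$, where $\varphi$ is a fixed smooth bump and $\delta\asymp N^{-2/d}$. Consider the polytope of vectors $a\in[-1,1]^{2N^2}$ for which $\mathcal P\sum a_k\varphi_k$ integrates to zero over each original tube. There are $N^2$ linear equations, so an extreme point has at least $N^2$ coordinates equal to $\pm1$.

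For this point and a small constant $c$, the function $h=c\delta^s\sum a_k\varphi_k$ is admissible and $\|h\|\asymp\delta^s$. The data have the same law at $f_0+h$ and at $f_0-h$. The risk is therefore at least $\|h\|^2\asymp N^{-4s/d}$. ∎

This last argument applies equally to any $N^2$ noiseless linear measurements.

## 4. ATTAINING THE MINIMAX RISK

We start from a fine array with too many detectors, and then reduce it to $N$ while keeping the inversion stable.

### 4.1 A Full Array of Crystals

For small $r$, choose disjoint *crystals* $E_1,\dots,E_L\subset\Gamma$ that cover $\Gamma_0$ up to a null set. Each is to be the image of a $(d-1)$-dimensional cube of side $r$, under a map with bi-Lipschitz constant bounded independently of $r$. For example, project a grid on the surface of a cube radially onto $\partial\Omega$, and keep the cells contained in $\Gamma$. Then $L\asymp r^{1-d}$ and $\sigma(E_i)\asymp1/L$.

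For $v\in\mathcal H$, define
$$g_{ij}(v)=L\int_{E_i\times E_j}\mathcal Pv\,d\lambda,\qquad S_0(v)=r^{2s+1}\|v\|_{H^s}^2,\qquad S=S_0+\sum_{i,j}g_{ij}^2 .$$
Note that $g_{ij}=g_{ji}$.

**Lemma 3.** *For all small $r$ and all $v\in\mathcal H$,*
$$\max_j\sum_ig_{ij}(v)^2\lesssim r^{d-1}\|v\|^2,\qquad S(v)\gtrsim r\|v\|^2. \tag{10}$$

*Proof.* By Cauchy–Schwarz, $g_{ij}(v)^2\lesssim\int_{E_i\times E_j}\mathcal P(v^2)\,d\lambda$. Summed over $i$, the right side is at most the integral of $v(z)^2$ times the probability that a given photon from $z$ hits $E_j$. That probability is $O(r^{d-1})$, which proves the first bound.

For the second bound, put $u=\mathcal Xv$ and consider a tube $D=E_i\times E_j$ that meets $\mathcal D_0$. All its segments meet $\rho\mathcal B$, so $w\asymp1$ on $D$. The identity
$$\int_Dwu^2=\Big(\int_Dwu\Big)^2\Big/\int_Dw+\min_c\int_Dw(u-c)^2,$$
together with (2), gives
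$$\|v\|_-^2\lesssim\sum_{i,j}g_{ij}(v)^2+\sum_D\min_c\int_D(u-c)^2d\lambda .$$
Write $v=v_1+v_2$, where $v_1$ is a mollification of $v$ at scale $r$. By Poincaré's inequality on each tube, the last sum is
$$\lesssim r^2\|\nabla\mathcal Xv_1\|^2+\|\mathcal Xv_2\|^2,$$
where the gradient is taken in $\mathbb R^{2d}$ and the norms are in $L^2(\lambda)$.

Since $|\hat v_2|^2\lesssim r|\xi||\hat v|^2$, (2) gives $\|\mathcal Xv_2\|^2\lesssim r\|v\|^2$.

Differentiating $\mathcal Xv_1$ produces integrals of $t\,\partial_kv_1$ and $(1-t)\,\partial_kv_1$ along the segment. At the point $z$ of the segment, $t=\langle z-y,x-y\rangle/|x-y|^2$, which is affine in $z$. Also $z_l\partial_kv_1=\partial_k(z_lv_1)-\delta_{kl}v_1$. So each derivative is a combination, with bounded coefficients, of $\mathcal Xv_1$, $\mathcal X\partial_kv_1$ and $\mathcal X\partial_k(z_lv_1)$. Use (2), the inequality $\|\partial_kh\|_-^2\le\|h\|\|\nabla h\|$, and the bound $\|v_1\|_-\lesssim\|v_1\|$, which holds because the support is bounded. The result is $\|\nabla\mathcal Xv_1\|^2\lesssim r^{-1}\|v\|^2$.

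We have shown that $\|v\|_-^2\le C\sum g_{ij}(v)^2+Cr\|v\|^2$. For every $\delta>0$, the inequality $1\le(\delta|\xi|)^{-1}+(\delta|\xi|)^{2s}$ gives
$$\delta\|v\|^2\le\|v\|_-^2+\delta^{2s+1}\|v\|_{H^s}^2 .$$
Taking $\delta=2Cr$ completes the proof. ∎

It follows that every row sum and every column sum of the array $(g_{ij}^2)$ is at most $\beta S$, where
$$\beta=Cr^{d-2}. \tag{11}$$
When $d\ge3$, no crystal carries more than a small share of $S(v)$, for any $v$. This is what allows crystals to be removed.

### 4.2 Thinning and Pooling

We use two results on random matrices.

**(A)** (Tropp, 2012, Theorem 1.1.) Suppose independent positive semidefinite $q\times q$ matrices have norms at most $\gamma$ and expected sum $I$. Then their sum is at least $I/2$, except with probability at most $qe^{-1/(8\gamma)}$. A deterministic summand need not satisfy the norm bound, since it can be cut into small pieces.

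**(B)** (Brailovskaya and van Handel, 2024, Section 2.3, building on Bandeira et al., 2023.) Let $X=X_0+\sum X_j$ be a self-adjoint $q\times q$ matrix, $q\ge2$, with $X_0$ deterministic and the $X_j$ independent and centered. Let $\gamma\le1$. Suppose that $\|\sum EX_j^2\|\le1$, that $\|X_j\|\le\gamma$, and that the covariance matrix of the entries of $X$ has norm at most $\gamma^2$. Write the Gaussian matrix with the same mean and covariance as $X_0+\sum\xi_kB_k$, with independent standard normal $\xi_k$. Put
$$X_{\rm free}=X_0\otimes1+\sum B_k\otimes s_k,$$
where the $s_k$ are free standard semicircular elements. Then, with probability at least $\frac34$, every eigenvalue of $X$ is within $C\gamma^{1/3}\log q$ of the spectrum of $X_{\rm free}$. The constant $C$ is universal.

The use of (A) to stabilize least squares follows Cohen et al. (2013). The signed pooling below is the sketch of Charikar et al. (2004). Chenakkod et al. (2024) used the theory behind (B) to remove logarithms from sparse embeddings. Here the same pooling must serve every row of the array.

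**Lemma 4.** *For each $A>0$ there is $\beta_0>0$ with the following property. Let $g_{ij}$, $1\le i,j\le L$, be linear forms on a real space of dimension $q$, and let $S_0$ be a positive definite quadratic form. Put $S=S_0+\sum g_{ij}^2$. Suppose that all row and column sums of $(g_{ij}^2)$ are at most $\beta S$, where $\beta\le\beta_0$ and $q,L\le\beta^{-A}$. Let $m<L$ be a positive integer such that $p=m/L$ satisfies $p^2\ge32\beta$.*

*Then there are a set $\mathcal I$ of at most $3m$ indices, and a matrix $V$ with at most $3m$ rows and $\|V\|^2\le2/p$, such that*
$$S_0+\frac1p\sum_{i\in\mathcal I}\sum_b\Big(\sum_jV_{bj}g_{ij}\Big)^2\ge\frac S6 . \tag{12}$$
*Each column of $V$ has at most one nonzero entry, and all nonzero entries have the same modulus. If $p^2\ge32\beta\log 2q$, each row also has just one nonzero entry.*

*Proof.* First include each index in $\mathcal I$ independently with probability $p$. Apply (A) in the inner product $S$, with $\gamma=\beta/p\le\sqrt\beta$. The failure probability tends to zero with $\beta$, and $P(|\mathcal I|>3m)\le\frac13$. So we can fix $\mathcal I$ with $|\mathcal I|\le3m$ and
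$$S_1:=S_0+p^{-1}\sum_{i\in\mathcal I}\sum_jg_{ij}^2\ge S/2 .$$
From now on use $S_1$ as the squared Euclidean norm. Define $M_jv=(p^{-1/2}g_{ij}(v))_{i\in\mathcal I}$, and write $S_0(v)=\|Rv\|^2$ with $R$ square. Then
$$R^TR+\sum_jM_j^TM_j=I,\qquad\|M_j\|^2\le2\beta/p .$$

*Case 1: $p^2\ge32\beta\log2q$.* Select each $j$ independently with probability $p$, and give $V$ the row $p^{-1/2}e_j^T$ for each selected $j$. By (A) with $\gamma=2\beta/p^2$, the left side of (12) is at least $S_1/2$ with probability at least $\frac34$. There are at most $3m$ rows with probability at least $\frac23$, so both events can occur together.

*Case 2: $32\beta\le p^2<32\beta\log2q$.* Let the $j$th column of $V$ be $\epsilon_je_{b(j)}$, where the signs $\epsilon_j$ and the labels $b(j)\in\{1,\dots,m\}$ are independent and uniform. Then $\|V\|^2$ is the largest number of indices sharing a label. It exceeds $2/p$ with probability at most $me^{-1/(3p)}$, which tends to zero with $\beta$.

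Define
$$Z=\sum_j\epsilon_j\,e_{b(j)}\otimes M_j,\qquad J=\begin{pmatrix}Z\\R\end{pmatrix},\qquad X=\begin{pmatrix}0&J^T\\J&-I\end{pmatrix}.$$
The left side of (12), evaluated at $v$, is $\|Jv\|^2$. The Gaussian matrix with the covariance of $Z$ is $\sum_{j,b}\xi_{jb}H_{jb}$, where $H_{jb}=m^{-1/2}e_b\otimes M_j$. We have
$$\sum H_{jb}^TH_{jb}=I-R^TR,\qquad\Big\|\sum H_{jb}H_{jb}^T\Big\|\le\frac Lm\cdot\frac{2\beta}p\le\frac1{16}. \tag{13}$$

To bound the covariance of the entries, let $F$ be a matrix of the same shape as $Z$, with rows $F_{bi}$ and Hilbert–Schmidt norm 1. Cauchy–Schwarz and the bound on row sums give
$$E\langle Z,F\rangle^2=\frac1{mp}\sum_{j,b}\Big(\sum_{i\in\mathcal I}g_{ij}(F_{bi})\Big)^2\le\frac{|\mathcal I|}{mp}\sum_{b,i}\sum_jg_{ij}(F_{bi})^2\le\frac{6\beta}p .$$
Thus (B) applies to $X$ with $\gamma^2=12\beta/p\le3\sqrt\beta$. The size of $X$ is at most $5\beta^{-2A}$, so the error in (B) is below $0.1$ when $\beta$ is small.

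It remains to find a gap in the spectrum of $X_{\rm free}$. Realize the semicircular elements on full Fock space as $\ell_{jb}+\ell_{jb}^*$, where the $\ell_{jb}$ are isometries with orthogonal ranges. Then $X_{\rm free}$ has the same block form as $X$, with
$$J_{\rm free}=\begin{pmatrix}\sum H_{jb}\otimes\ell_{jb}\\R\otimes1\end{pmatrix}+\begin{pmatrix}\sum H_{jb}\otimes\ell_{jb}^*\\0\end{pmatrix}.$$
By (13), the first term is an isometry and the second has norm at most $\frac14$. Hence $J_{\rm free}^*J_{\rm free}\ge\frac9{16}$.

By Schur complementation, a number $t\ne-1$ is in the spectrum of $X$ exactly when $t(1+t)$ is in the spectrum of $J^TJ$. The same holds for the free operators. So $X_{\rm free}$ has no spectrum in $(-1,0.4]$. With probability at least $\frac34$, the matrix $X$ therefore has none in $[0,0.3]$, and then $J^TJ\ge I/3$. Since $S_1\ge S/2$, this proves (12). ∎

### 4.3 Proof of the Upper Bound in Theorem 1

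For a large constant $C_1$, put
$$r=C_1\max\big\{n^{-1/(2s+d+1)},\ (nN^2)^{-1/(2s+3d-1)},\ N^{-2/d}\big\}.$$
We must attain risk $O(r^{2s})$. We may assume that $r$ is small, since otherwise $\hat f=0$ will do.

The embedding of $\mathcal H$ in $L^2$ has singular values $O(k^{-s/d})$, by comparison with Fourier series on a torus. Let $\mathcal H_k$ be the span of the first $k$ singular functions. The projection $\Pi_k$ onto $\mathcal H_k$ is orthogonal in both inner products, and $\|f-\Pi_kf\|\lesssim k^{-s/d}$ on $\mathcal F_0$. Set
$$k=\lceil r^{-d}\rceil,\qquad q=\lceil r^{-d(s+d)/s}\rceil .$$

*The design.* If $L\le N$, use every crystal as a detector, and take $p=1$, $\mathcal I=\{1,\dots,L\}$ and $V=I$. For large $C_1$ this is always the case when $d=2$.

Otherwise $d\ge3$, and we put $m=\lfloor N/9\rfloor$. Then $p\asymp Nr^{d-1}$, and by (11) we have $p^2/\beta\asymp N^2r^d\ge C_1^d$. So Lemma 4 applies on $\mathcal H_q$. Take as detectors the crystals $E_i$ with $i\in\mathcal I$, together with the two sets
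$$\bigcup\{E_j:\ j\notin\mathcal I,\ \pm V_{bj}>0\}$$
for each row $b$. These are disjoint and number at most $9m\le N$.

*The statistics.* Let $n_{ij}$ be the number of pairs in $E_i\times E_j$. For $i\in\mathcal I$, define
$$Y_{ib}=\frac{L}{n\sqrt p}\sum_jV_{bj}n_{ij},\qquad(Tv)_{ib}=\frac1{\sqrt p}\sum_jV_{bj}g_{ij}(v).$$
The vector $Y$ can be computed from the tube counts of the design, and $EY=Tf$. The variables $Ln_{ij}/n$ are independent and have variance $O(1/n)$, because $\mathcal Pf\lesssim1$. Hence
$$\|\operatorname{Cov}Y\|\lesssim(np^2)^{-1}.$$
By (10), $\|Tv\|^2\lesssim p^{-2}\|v\|^2\lesssim r^{2-2d}\|v\|^2$ for all $v\in\mathcal H$. By (10) and (12),
$$\|Tv\|^2+S_0(v)\gtrsim r\|v\|^2\qquad(v\in\mathcal H_q). \tag{14}$$

*The estimator.* Let $\tilde f$ minimize $\|Y-Tv\|^2+S_0(v)$ over $v\in\mathcal H_q$, and put $\hat f=\Pi_k\tilde f$. This is linear in $Y$.

The mean $\bar f=E\tilde f$ minimizes $\|Tf-Tv\|^2+S_0(v)$. At $v=\Pi_qf$ this criterion is $O(r^{2s+1})$, by the choice of $q$. It is no larger at $\bar f$. The triangle inequality and (14) then give $\|\bar f-\Pi_qf\|^2\lesssim r^{2s}$. Hence $\|E\hat f-f\|^2\lesssim r^{2s}$.

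The normal equations give $\|T\tilde f\|^2+S_0(\tilde f)=\langle Y,T\tilde f\rangle$, so the left side is at most $\|Y\|^2$. By (14), the map $Y\mapsto\hat f$ has squared norm $O(1/r)$. Its rank is at most $k$, so the integrated variance is $O(k/(rnp^2))$. Altogether,
$$\sup_{f\in\mathcal F_0}E\|\hat f-f\|^2\lesssim r^{2s}+\frac{r^{-d-1}}{np^2}. \tag{15}$$
Since $p\asymp\min(1,Nr^{d-1})$, the last term is
$$\lesssim\frac{r^{-d-1}}n+\frac{r^{1-3d}}{nN^2}\lesssim r^{2s}.$$
This proves (3).

Finally, replace $N^{-2/d}$ by $(N^{-2}\log2N)^{1/d}$ in the definition of $r$. Since $\log2q\lesssim\log2N$, Case 1 of Lemma 4 then applies, and every detector is a single crystal. ∎

## 5. SOME SPECIFIC CASES

### 5.1 The Three Regimes

When $d=2$, the middle term of (3) is a weighted geometric mean of the other two. Thus $M(n,N)\asymp n^{-2s/(2s+3)}+N^{-2s}$, and equal detectors are optimal in order. When $d=3$ each term dominates in turn.

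*The subcritical case: $n\le N^{s+2}$.* The risk has the undiscretized order $n^{-s/(s+2)}$, and a full tiling attains it.

*The sparse case: $N^{s+2}\le n\le N^{(4s+10)/3}$.* The risk has order $(nN^2)^{-s/(s+4)}$. Except within a logarithmic factor of the upper end of this range, it is attained by scattering small crystals over $\Gamma$. When $n/N^{s+2}\to\infty$, they cover a vanishing fraction of the surface and most photons are discarded.

*The saturated case: $n\ge N^{(4s+10)/3}$.* The risk has order $N^{-4s/3}$, which no system of $N^2$ noiseless linear measurements can improve.

Put another way, risk of order $r^{2s}$ requires $n\gtrsim r^{-2s-4}$. With $t\ge1$ times this minimal number of emissions, the necessary and sufficient number of detectors has order $\max(t^{-1/2}r^{-2},\,r^{-3/2})$.

### 5.2 Scanners Made of Rings

In Example 2, a *ring design* divides the circle into $N_1$ arcs and the axis into $N_2$ intervals, not necessarily of equal length. Its $N=N_1N_2$ detectors are the products of an arc and an interval.

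**Theorem 2.** *Let $s\ge\frac12$ and $\varepsilon>0$. Every ring design has*
$$M(n,\mathcal A)\ge c_\varepsilon\,n^{-\varepsilon}N^{-s}.$$
*Equal spacing with $N_1=N_2$ gives $M(n,\mathcal A)\lesssim n^{-s/(s+2)}+N^{-s}$.*

*Proof.* For the upper bound, merge neighboring detectors into blocks with sides of order $r=\max(n^{-1/(2s+4)},N^{-1/2})$, and use (15) with $p=1$.

For the lower bound, take $\omega$ perpendicular to the axis if $N_1\le N_2$, and along the axis otherwise. The cuts of the less numerous family then lie in at most $\sqrt N$ planes normal to $\omega$. Choose $|b|\le\frac18$ so that the slab $|\omega\cdot x-b|<l$ avoids all these planes, where $l=1/(8\sqrt N+8)$.

Let $\vartheta(x)=\vartheta_0((\omega\cdot x-b)/l)$, where $\vartheta_0\in C_c^\infty(-1,1)$ equals 1 on $[-\frac12,\frac12]$. Fix an integer $k$, on which constants may now depend, and let $\delta\le l$. On $\Gamma\times\Gamma$ the amplitude in (6) is smooth, with bounded derivatives. Integration by parts in $\alpha_1$ gives
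$$|(1-\vartheta(x))\,\mathcal P\phi_{\omega,b}(x,y)|\lesssim(\delta/l)^k .$$
The part of a detector $A$ inside the slab is a union of coordinate curves that cross the slab completely. Along these curves $\omega\cdot x$ is a smooth coordinate. Integrating by parts $k$ times along them, and using $|\alpha_1|\ge c$, we get
$$\Big|\int_A\vartheta(x)\,\mathcal P\phi_{\omega,b}(x,y)\,d\sigma(x)\Big|\lesssim(\delta/l)^k\sigma(A).$$

Since $s\ge\frac12$, the function $h=c\delta^{s-1/2}\phi_{\omega,b}$ is admissible for small $c$. The total variation distance between the data laws at $f_0$ and $f_0+h$ is at most the sum of the absolute differences of the Poisson means. By the two bounds above, this is $O(n(\delta/l)^k)$. It is at most $\frac12$ when $\delta$ is a small multiple of $l\,n^{-1/k}$. The two-point bound then gives risk $\gtrsim\|h\|^2\asymp n^{-2s/k}N^{-s}$. Take $k\ge2s/\varepsilon$. ∎

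At $n=N^{(4s+10)/3}$, for example, the best ring design has risk $N^{-s+o(1)}$, while the optimum has order $N^{-4s/3}$.

### 5.3 Arbitrary Bins

One might hope to avoid the surplus of bins by regrouping the observed lines without regard to detectors. In three dimensions this is impossible.

**Theorem 3.** *Let $d=3$. For the counts in any $K$ disjoint Borel subsets of $\mathcal D$, the minimax risk over $\mathcal F_0$ is $\gtrsim(n\sqrt K)^{-s/(s+3)}$.*

*Proof.* Split each bin according to whether the segment meets $\frac12\mathcal B$. This gives at most $2K$ tame bins. Take $G$ in Section 3.2 to consist of all pairs $(\omega,b)$.

Christ (1984) proved that the X-ray transform is bounded from $L^2(\mathbb R^3)$ to $L^4$ of the space of lines. By Hölder's inequality, $|\int_D\mathcal Pv\,d\lambda|\lesssim\lambda(D)^{3/4}\|v\|$ for $v$ supported in $\mathcal B$. By (8), the left side of (9) is therefore
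$$\lesssim n\|\Sigma\|\sum_j\lambda(D_j)^{1/2}\lesssim\delta^{-3}\cdot n\sqrt K\,\delta^{2s+6}.$$
Apply Lemma 2 with $\delta$ a small multiple of $(n\sqrt K)^{-1/(2s+6)}$. ∎

So the undiscretized rate requires $K\gtrsim n^{2/(s+2)}$ bins, and Theorem 1 shows that this many suffice. At that value of $K$, the estimator of Section 4.3 has only $O(K^{3/4})$ coefficients. The number of coefficients worth estimating is thus a vanishing fraction of the number of bins, for every binning that preserves the rate.

### 5.4 The Planar Model of Johnstone and Silverman

The model of Johnstone and Silverman (1991) is not covered by Theorem 1. Their detectors lie on the boundary of the unit disk itself. Their class is an ellipsoid of radius $C$ about $f=1$, with weights $(j+1)^a(k+1)^a$ on the Zernike functions $\phi_{jk}$. In that model no rearrangement of the detectors removes the discretization error of order $N^{-2a}$.

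**Proposition 1.** *In that model, every design with $N$ detectors has minimax risk at least $C^2(2N+2)^{-2a}$, for all $n$.*

*Proof.* Identify the plane with $\mathbb C$. Choose a nonzero polynomial $H(z)=\sum_{j=2}^{2N+2}c_jz^j$ such that
$$\int_AH\,d\sigma=\int_A\bar xH(x)\,d\sigma=0$$
for every detector $A$. This is possible because there are $2N$ conditions on $2N+1$ coefficients.

On the unit circle $w$ is proportional to $|x-y|^2$, so $\mathcal PH'$ is proportional to $(H(x)-H(y))(\bar x-\bar y)$. Its integral over every tube is zero, and the same holds for $\mathcal Ph$, where $h=\operatorname{Re}H'$.

The functions $\phi_{j0}$ and $\phi_{0j}$ are multiples of $z^j$ and $\bar z^j$, so $h$ involves only weights of size at most $(2N+2)^a$. Scale $h$ to have norm $C(2N+2)^{-a}$. Then $1+h$ and $1-h$ lie in the ellipsoid and give the same data law. ∎

Our model omits attenuation, scatter and positron range, and the optimal design depends on $n$ and $s$. In the sparse and saturated cases it uses crystals much smaller than those of a full tiling. We leave open whether an irregular arrangement of convex detectors, all of width about $N^{-1/2}$, can also reach resolution $N^{-2/3}$.

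## REFERENCES

Agmon, S., and Hörmander, L. (1976), Asymptotic properties of solutions of differential equations with simple characteristics, *J. Analyse Math.* **30**, 1–38.

Alberti, G. S., Felisi, A., Santacesaria, M., and Trapasso, S. I. (2023), Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform, arXiv:2302.03577.

Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023), Matrix concentration inequalities and free probability, *Invent. Math.* **234**, 419–487.

Bickel, P. J., and Ritov, Y. (1995), Estimating linear functionals of a PET image, *IEEE Trans. Med. Imaging* **14**, 81–87.

Brailovskaya, T., and van Handel, R. (2024), Universality and sharp matrix concentration inequalities, *Geom. Funct. Anal.* **34**, 1734–1838; arXiv:2201.05142.

Candès, E. J. (1999), Harmonic analysis of neural networks, *Appl. Comput. Harmon. Anal.* **6**, 197–218.

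Charikar, M., Chen, K., and Farach-Colton, M. (2004), Finding frequent items in data streams, *Theoret. Comput. Sci.* **312**, 3–15.

Chenakkod, S., Dereziński, M., Dong, X., and Rudelson, M. (2024), Optimal embedding dimension for sparse subspace embeddings, in *Proc. 56th ACM Symposium on Theory of Computing*.

Chinn, G., Olcott, P. D., and Levin, C. S. (2013), Sparse signal recovery methods for multiplexing PET detector readout, *IEEE Trans. Med. Imaging* **32**, 932–942.

Christ, M. (1984), Estimates for the $k$-plane transform, *Indiana Univ. Math. J.* **33**, 891–910.

Cohen, A., Davenport, M. A., and Leviatan, D. (2013), On the stability and accuracy of least squares approximations, *Found. Comput. Math.* **13**, 819–834.

Dolbeault, M., Krieg, D., and Ullrich, M. (2023), A sharp upper bound for sampling numbers in $L_2$, *Appl. Comput. Harmon. Anal.* **63**, 113–134.

Johnstone, I. M., and Silverman, B. W. (1990), Speed of estimation in positron emission tomography and related inverse problems, *Ann. Statist.* **18**, 251–280.

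Johnstone, I. M., and Silverman, B. W. (1991), Discretization effects in statistical inverse problems, *J. Complexity* **7**, 1–34.

Korostelev, A. P., and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, Springer, New York.

Mathé, P., and Pereverzev, S. V. (2001), Optimal discretization of inverse problems in Hilbert scales, *SIAM J. Numer. Anal.* **38**, 1999–2021.

Moffet, A. T. (1968), Minimum-redundancy linear arrays, *IEEE Trans. Antennas Propag.* **16**, 172–175.

Natterer, F. (1986), *The Mathematics of Computerized Tomography*, Wiley, New York.

Orlov, S. S. (1975), Theory of three-dimensional reconstruction. I, *Soviet Phys. Crystallogr.* **20**, 312–314.

Stefanov, P. (2020), Semiclassical sampling and discretization of certain linear inverse problems, *SIAM J. Math. Anal.* **52**, 5554–5597.

Tropp, J. A. (2012), User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12**, 389–434.

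Valiollahzadeh, S., Clark, J. W., and Mawlawi, O. (2015), Using compressive sensing to recover images from PET scanners with partial detector rings, *Med. Phys.* **42**, 121–133.
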